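\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{The Communication Cost of\\ Arithmetic Secret Sum Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the secret sum problem of Li and Li, in which a destination computes the sum of i.i.d.\ Gaussian sources while the signals on a known set of wiretapped edges stay independent of that sum. We ask how many real numbers must be sent per coordinate when the sources are long vectors and the nodes apply polynomial maps. Without secrecy, the answer is the value of a linear program. We solve the problem exactly for a symmetric star network with $k\ge4$ sources and one wiretapped edge. Coding across coordinates can lower the cost, and the optimum can be irrational: a network with five sources has cost $(17-\sqrt5)/2$. For general networks, we show that the possible finite costs are, up to adding integers, exactly the best constants in integer linear rank inequalities over the reals, and that two wiretapped edges already produce all of them. Together with a recent theorem on rank inequalities, this makes it undecidable whether the cost of a network with two wiretapped edges is below a given integer.
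\end{abstract}

\section{Introduction}

Network coding, introduced by Ahlswede \textit{et al.}~\cite{acly}, lets the nodes of a network compute on the signals they forward. Its use for delivering a sum was studied by Ramamoorthy and Langberg~\cite{rl} and by Rai and Dey~\cite{rd}, among others. Li and Li~\cite{lili} introduced \emph{secret sum computation}, where the signals on a given set of wiretapped edges must be independent of the sum. For Gaussian sources they gave a necessary connectivity condition for a scheme to exist, and proved it sufficient when at most two edges are wiretapped. Their sources are scalars, and they leave the amount of communication aside.

Their motivating application is federated learning, where a source is a gradient with many coordinates. One can run a scalar scheme on each coordinate, but this may be wasteful. What is the least number $C$ of real numbers that must be sent per coordinate, in total over all edges?

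We study $C$ for \emph{arithmetic} schemes, whose nodes apply polynomial maps, and obtain two results.
\begin{itemize}
\item \emph{One wiretapped edge} (Theorem~\ref{thm:one}). Let each of $k\ge4$ sources have a secure edge to the destination and a secure edge to a common relay whose outgoing edge is wiretapped. We determine $C$ for all positive integer prices of the three kinds of edge. The formula has infinitely many linear pieces. For $k\ge5$ it can give an irrational cost, which no vector length attains.
\item \emph{Two wiretapped edges} (Theorems~\ref{thm:two} and~\ref{thm:back}). Finding $C$ for networks with two wiretapped edges is equivalent to finding it for all networks that admit a scheme, and to finding the best constant in a linear rank inequality over $\R$. The reductions preserve the value exactly, up to a known integer. With~\cite{bag}, it follows that comparing $C$ with an integer is undecidable.
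\end{itemize}
Both results concern the range in which, by~\cite{lili}, the existence of a scheme is decided by a connectivity test.

\subsection{Arithmetic Network Coding}

Counting real numbers requires a restriction on the nodes, since a measurable map can pack a whole vector into one number. Polynomial maps include linear arithmetic network codes~\cite{katti}, and hence the schemes in the achievability theorems of~\cite{lili}. We make no claim about quantized or other non-polynomial schemes.

Without secrecy, reversing the edges turns a linear code for the sum into a linear multicast code~\cite{rd}, and minimum-cost multicast is a linear program~\cite{lun}. The cost is then rational and computable in polynomial time. The behavior found here is therefore due to the secrecy constraint.

\subsection{Sums of Matrices and Rank Inequalities}

The star network leads to matrices with prescribed ranks whose sum is a scalar matrix. This is a form of the additive Deligne--Simpson problem, solved by Crawley-Boevey~\cite{cb}. Our Claim~\ref{cl:reflect} is a version of the reflection used there, which is the additive middle convolution of Dettweiler and Reiter~\cite{dr}. The same pair of transformations, and the number $\sqrt{k^2-4k}$, occur in the work of Kruglyak, Rabanovich and Samoilenko~\cite{krs} on sums of orthogonal projections.

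K\"uhne and Yashfe~\cite{ky} and Li~\cite{li} proved undecidability results for network coding with several destinations. Recent preprints show that linear rank cones need not be polyhedral~\cite{nonpoly} and that the validity of linear rank inequalities is undecidable~\cite{bag,dioph}; also see~\cite{universal}. We use~\cite{bag} only in Corollary~\ref{cor:undec}. Our contribution is the exact correspondence between these inequalities and the cost of delivering one sum to one destination. The device that lets two wiretapped edges act as many adapts an idea from the hardness proofs for two-unicast networks~\cite{katw,fc}. The appendix uses classical von Staudt frames, as does~\cite{ky}.

\subsection{Other Related Works}

Secure computation of linear functions over finite fields was studied by Guang, Bai and Yeung~\cite{gby}. The closest rate results are those of Bai, Guang and Yeung~\cite{bgy}, who bound the capacity when the sum itself must be hidden. Also see~\cite{xcg,zf}. In~\cite{gby,bgy} the sources are uniform, keys are available, and the eavesdropper picks any set of edges up to a given size. Appuswamy \textit{et al.}~\cite{afkz} found an irrational computing capacity for integer sums without secrecy. There the irrationality comes from logarithms of alphabet sizes, whereas we count dimensions. We know of no earlier result on the communication cost of the Gaussian problem.

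Section~\ref{sec:example} gives an example and Section~\ref{sec:model} the model. Sections~\ref{sec:one} and~\ref{sec:two} treat one and two wiretapped edges. The appendix proves Theorem~\ref{thm:back}.

\section{Motivating Example}\label{sec:example}

Five sources each have an edge to a relay $u$ and a separate two-edge path to the destination $d$. The only other edge is $(u,d)$, and it alone is wiretapped. Without secrecy, we add everything at $u$ and send $6$ numbers per coordinate.

Consider a linear scheme for scalar sources, and let $q_sX_s$ be the contribution of the path of source $s$ to the output. The relay contributes $\sum_s(1-q_s)X_s$, which is independent of the sum exactly when $\sum_sq_s=5$. If all $q_s=1$, the cost is at least $10$. Otherwise some $q_s\notin\{0,1\}$, so that source uses both routes and the cost is at least $3+4+1=8$. The choice $q=(5,0,0,0,0)$ costs $8$.

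Now let $X_s\in\R^4$, and replace the $q_s$ by the rank-one matrices
\[
Q_s=e_s(5e_s-4\cdot\mathbf 1)^{\mathsf T}\quad(s=1,\dots,4),\qquad Q_5=4\cdot\mathbf 1\mathbf 1^{\mathsf T},
\]
where $\mathbf 1$ is the all-ones vector. Their sum is $5I$. Each source sends one number along its path. For $s\le4$ we have $(I-Q_s)e_s=0$, so the relay needs only three coordinates of $X_s$. It receives $4\cdot3+4=16$ numbers and sends $\sum_s(I-Q_s)X_s$, which is independent of the sum. The total is $10+16+4=30$, or $7.5$ per coordinate.

Length $12$ gives $89/12\approx7.417$ per coordinate. We will show that the infimum over all lengths is $(17-\sqrt5)/2\approx7.382$.

\section{Problem Formulation}\label{sec:model}

As in~\cite{lili}, a \emph{network} is a directed acyclic graph $(V,E)$ with a set $\tilde E\subseteq E$ of wiretapped edges. The set $S$ of sources consists of the nodes of in-degree zero, and the destination $d\notin S$ is the only node of out-degree zero. The sources observe independent vectors $X_s\sim N(0,I_\ell)$.

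An \emph{arithmetic scheme of length $\ell$} assigns a \emph{width} $w_e\in\{0,1,\dots\}$ to each edge $e$. The signal $Y_e\in\R^{w_e}$ is a real polynomial function of the inputs of the tail of $e$, and the output is a polynomial function of the inputs of $d$. The output must equal $\sum_sX_s$, and $(Y_e)_{e\in\tilde E}$ must be independent of $\sum_sX_s$. The scheme is \emph{linear} if all these functions are linear. Its \emph{cost} is $\sum_ew_e$. Let $C_\ell$ be the least cost at length $\ell$, or $\infty$ if there is no scheme. The \emph{cost of the network} is
\[
C:=\inf_{\ell\ge1}C_\ell/\ell .
\]

An input is \emph{diagonal} if all sources hold the same vector $\theta\in\R^\ell$. An edge is \emph{silent} if it carries zero on every diagonal input.

\begin{lem}\label{lem:linear}
For linear node functions, the secrecy requirement holds if and only if every wiretapped edge is silent. Every arithmetic scheme can be replaced by a linear scheme with the same length and widths.
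\end{lem}
\begin{IEEEproof}
Write $[\theta]$ for the diagonal input $(\theta,\dots,\theta)$. Then $X=\Delta+[\bar X]$, where the average $\bar X$ is independent of $\Delta$. Let $y(X)$ be the vector of all wiretapped signals. If $y$ is linear and vanishes on diagonal inputs, then $y(X)=y(\Delta)$ is independent of $\bar X$.

Conversely, let $y$ be polynomial with $y(X)$ independent of $\bar X$. The polynomial $\theta\mapsto\mathbf E\|y(\Delta+[\theta])\|^2$ is a version of $\mathbf E[\|y(X)\|^2\mid\bar X=\theta]$, so it is constant. Fix $\theta$ and expand $y(\Delta+[t\theta])$ in powers of $t$. If a positive power had a coefficient that is not almost surely zero, the highest such power would make the second moment unbounded in $t$. Hence $y(\Delta+[\theta])=y(\Delta)$ almost surely. Since $0$ lies in the support of $\Delta$, we get $y([\theta])=y(0)$. Thus the derivative of $y$ at $0$ vanishes on diagonal inputs. For linear $y$, this is silence.

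In general, replace each node function by its derivative at the point that the node sees when $X=0$. By the chain rule, the new scheme computes the sum and its wiretapped edges are silent.
\end{IEEEproof}

From now on all schemes are linear. For an edge $e$, let $F_e\theta$ be its signal on the diagonal input $\theta$. Let $B_ez$ be the change in the output when $z$ is added to the signal on $e$. Both $F_e$ and $B_e$ have rank at most $w_e$. On an edge leaving a source, $F_e$ is the encoding map of that source, so recovery of the sum gives
\begin{equation}\label{eq:source}
\sum_{e\text{ leaving }s}B_eF_e=I\qquad(s\in S).
\end{equation}

It is convenient to allow an edge a positive integer \emph{price}, which multiplies its width in the cost. This adds no generality. An edge of price $b$ can be replaced by a path of $b$ edges, the first of which is wiretapped if the original edge was. The linear map along the path factors through its narrowest edge, so $C_\ell$ is unchanged.

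\section{One Wiretapped Edge}\label{sec:one}

The \emph{star network} has $k\ge4$ sources, a relay $u$ and the destination $d$. Each source $s$ has an edge $(s,u)$ of price $a$ and an edge $(s,d)$ of price $b$. The only wiretapped edge is $(u,d)$, of price $c$. Define
\[
r_0=0,\quad r_1=1,\quad r_{j+1}=(k-2)r_j-r_{j-1}+1,\qquad
\lambda=\frac{k-2+\sqrt{k^2-4k}}2 .
\]
For $k=5$, the sequence is $0,1,4,12,33,88,\dots$

\begin{thm}[One wiretapped edge]\label{thm:one}
For $k\ge4$ and all prices $a,b,c$, the cost of the star network over arithmetic schemes is
\[
C=\min\{kb,\ a+b+c+\mu\},\qquad \mu:=\inf_{j\ge1}\frac{a\,r_{j+1}+b\,r_{j-1}}{r_j}.
\]
If $b/a>\lambda$, the infimum is attained at the least $j\ge1$ with $r_{j+1}/r_j\le b/a$. If $1\le b/a\le\lambda$, then $\mu=a\lambda+b/\lambda$.
\end{thm}

Section~\ref{sec:example} is the case $k=5$, $a=c=1$, $b=2$. There $\lambda=(3+\sqrt5)/2$ and $C=4+\lambda+2/\lambda=(17-\sqrt5)/2$. Since $C_\ell/\ell$ is rational, no length attains this cost.

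The proof uses a transformation that changes the length of a scheme. Run in one direction, it builds schemes from the scalar one. Run in the other, it derives matching lower bounds from a trivial one.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Put $n_j:=r_j+r_{j+1}$. For $j\ge1$ we have
\begin{equation}\label{eq:ident}
n_{j-1}+n_j=kr_j+1,\qquad r_{j+1}r_{j-1}=r_j^2-r_j .
\end{equation}
The first identity is the recurrence. For the second, the quantity $r_j^2-r_j-r_{j+1}r_{j-1}$ vanishes at $j=1$, and its increment from $j$ to $j+1$ is
\[
r_{j+1}(r_{j+1}+r_{j-1}-1)-r_j(r_{j+2}+r_j-1)=0 .
\]
Since $k\ge4$, the $r_j$ increase to infinity. By~\eqref{eq:ident}, the ratios $r_{j+1}/r_j$ strictly decrease. Their limit $x\ge1$ satisfies $x+1/x=k-2$, so it equals $\lambda$.

For integers $\ell,P,R\ge0$, an \emph{$\alpha$-tuple of type $(\ell,P,R)$} is a list of real $\ell\times\ell$ matrices $Q_1,\dots,Q_k$ with
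\[
\sum_sQ_s=\alpha I,\qquad\sum_s\rk(I-Q_s)\le P,\qquad\sum_s\rk Q_s\le R .
\]
Its \emph{complement} $(I-Q_s)_s$ is a $(k-\alpha)$-tuple of type $(\ell,R,P)$. We first prove three claims.

\begin{claim}[Reflection]\label{cl:reflect}
Let $\alpha\notin\{0,1\}$ and $\alpha':=\alpha/(\alpha-1)$. If there is an $\alpha$-tuple of type $(\ell,P,R)$, then there is an $\alpha'$-tuple of type $(R-\ell,\ P+k(R-2\ell),\ R)$.
\end{claim}
Choose integers $\rho_s\ge\rk Q_s$ with sum $R$, and factor $Q_s=B_sF_s$ through $\R^{\rho_s}$. Let $B$ be the block row of the $B_s$ and $F$ the block column of the $F_s$. Then $BF=\alpha I$, so $FB/\alpha$ is an idempotent of rank $\ell$ on $\R^R$. The complementary idempotent has rank $R-\ell$, so we can factor
\[
\alpha'(I-FB/\alpha)=F'B'\quad\text{with}\quad B'F'=\alpha'I_{R-\ell}.
\]
Split $B'$ and $F'$ into blocks of sizes $\rho_s$, and put $Q'_s:=B'_sF'_s$. Then $\sum_sQ'_s=\alpha'I$ and $\rk Q'_s\le\rho_s$. The diagonal blocks of the factorization give
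\[
I-F'_sB'_s=-\frac{I-F_sB_s}{\alpha-1}.
\]
For any matrices $M,M'$ of compatible sizes, $\dim\ker(I-MM')=\dim\ker(I-M'M)$. Hence $I-Q'_s$ and $I-Q_s$ have kernels of equal dimension. Thus $\rk(I-Q'_s)=\rk(I-Q_s)+R-2\ell$, which proves the claim.

\medskip
Note that $(\alpha')'=\alpha$. If $\alpha\ge2$, then $1<\alpha'\le2$, and so $k-\alpha'\ge2$.

\begin{claim}\label{cl:ach}
For every $\alpha\ge2$ and $j\ge1$, there is an $\alpha$-tuple of type $(r_j,n_j,n_{j-1})$.
\end{claim}
For $j=1$ the type is $(1,k,1)$, and we take $(\alpha,0,\dots,0)$. For the induction step, take a $(k-\alpha')$-tuple of type $(r_j,n_j,n_{j-1})$. Its complement is an $\alpha'$-tuple of type $(r_j,n_{j-1},n_j)$. Reflection gives an $\alpha$-tuple of type
\[
\big(r_{j+1},\ n_{j-1}+k(r_{j+1}-r_j),\ n_j\big),
\]
and the middle entry is $n_{j+1}$ by~\eqref{eq:ident}.

\begin{claim}\label{cl:conv}
For every $\alpha\ge2$ and $j\ge0$, every $\alpha$-tuple of type $(\ell,P,R)$ satisfies
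\begin{equation}\label{eq:facet}
r_jP+r_{j+1}R\ge(2n_j-1)\ell .
\end{equation}
\end{claim}
For $j=0$ this says $R\ge\ell$, which holds because $\sum_sQ_s$ is invertible. For the induction step, reflect the tuple and take the complement. The result is a $(k-\alpha')$-tuple of type $(R-\ell,\,R,\,P+k(R-2\ell))$. The induction hypothesis gives
\[
r_jR+r_{j+1}\big(P+k(R-2\ell)\big)\ge(2n_j-1)(R-\ell).
\]
This is~\eqref{eq:facet} for $j+1$, because $r_j+kr_{j+1}-2n_j+1=r_{j+2}$ and $2kr_{j+1}-2n_j+1=2n_{j+1}-1$.

\medskip
We next show that every $k$-tuple of type $(\ell,P,R)$, that is, every such list with sum $kI$, satisfies
\begin{equation}\label{eq:weighted}
aP+bR\ge\ell\min\{kb,\ a+b+\mu\}.
\end{equation}
Besides~\eqref{eq:facet}, we have $P+R\ge k\ell$, since $Q_s+(I-Q_s)=I$. Let $v_j:=(n_j/r_j,\,n_{j-1}/r_j)$. These are the values of $(P,R)/\ell$ in Claim~\ref{cl:ach}, and $a+b+\mu=\inf_j\,(a,b)\cdot v_j$.

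\textbf{Case 1:} $b/a>\lambda$. Let $j$ be as in the theorem. Then $(a,b)$ is a nonnegative combination of $(r_{j-1},r_j)$ and $(r_j,r_{j+1})$. By the second identity in~\eqref{eq:ident}, the inequalities~\eqref{eq:facet} for $j-1$ and $j$ are both tight at $v_j$. Hence $aP+bR\ge\ell\,(a,b)\cdot v_j$.

\textbf{Case 2:} $1\le b/a\le\lambda$. Dividing~\eqref{eq:facet} by $r_j$ and letting $j\to\infty$ gives $P+\lambda R\ge2(1+\lambda)\ell$. This inequality and $P+R\ge k\ell$ are both tight at $v_\infty:=\lim_jv_j=(1+\lambda,\,1+1/\lambda)$. Since $(a,b)$ is a nonnegative combination of $(1,1)$ and $(1,\lambda)$, we get $aP+bR\ge\ell\,(a,b)\cdot v_\infty$.

\textbf{Case 3:} $b<a$. Then $aP+bR\ge b(P+R)\ge kb\ell$.

This proves~\eqref{eq:weighted}. Applying Cases 1 and 2 to the tuples of Claim~\ref{cl:ach} also proves the two statements about $\mu$.

We now return to schemes. Sending every source directly costs $kb$ per coordinate. Given matrices with $\sum_sQ_s=kI$, let source $s$ send $Q_sX_s$ to $d$ and $(I-Q_s)X_s$ to $u$, each in a basis of the image. The relay forwards the sum of its inputs, so $(u,d)$ is silent. The cost is at most $aP+bR+c\ell$, and Claim~\ref{cl:ach} gives the upper bound on $C$.

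For the converse, take any scheme and put $Q_s:=B_{(s,d)}F_{(s,d)}$. By~\eqref{eq:source}, $I-Q_s=B_{(s,u)}F_{(s,u)}$. Silence gives $\sum_s(I-Q_s)=B_{(u,d)}F_{(u,d)}=0$. The space $U:=\sum_s\im(I-Q_s)$ lies in $\im B_{(u,d)}$, so $\ell':=\dim U\le w_{(u,d)}$. Each $Q_s$ preserves $U$ and acts as the identity on $\R^\ell/U$. Hence $\rk Q_s\ge\rk(Q_s|_U)+\ell-\ell'$. Applying~\eqref{eq:weighted} to the restrictions $Q_s|_U$, we find that the cost is at least
\[
\ell'\min\{kb,\ a+b+\mu\}+c\ell'+kb(\ell-\ell')\ \ge\ \ell\min\{kb,\ a+b+c+\mu\}.
\]
\end{IEEEproof}

\section{Two Wiretapped Edges}\label{sec:two}

A \emph{rank form} in $p$ subspaces is an expression
\[
\Lambda(W_1,\dots,W_p)=\sum_{\emptyset\ne A\subseteq\{1,\dots,p\}}\beta_A\dim W_A,\qquad W_A:=\sum_{i\in A}W_i,
\]
with integer coefficients $\beta_A$. Its \emph{value} $\val(\Lambda)$ is the infimum of $\Lambda(W_1,\dots,W_p)/n$ over all $n\ge1$ and all subspaces $W_i\subseteq\R^n$. This is the best constant $x$ in the inequality $\Lambda\ge xn$. In particular, the linear rank inequality $\Lambda\ge0$ is valid over $\R$ if and only if $\val(\Lambda)\ge0$.

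\begin{thm}[Two wiretapped edges]\label{thm:two}
From any rank form $\Lambda$ one can compute an integer $z$ and a network with $|\tilde E|=2$ whose cost over arithmetic schemes is $C=z+\val(\Lambda)$. Apart from its prices, the network depends only on $p$ and the signs of the $\beta_A$.
\end{thm}

There is also a reduction in the opposite direction, which is proved in the appendix.

\begin{thm}[Converse]\label{thm:back}
From any network that admits an arithmetic scheme one can compute a rank form $\Lambda$ and an integer $z$ with $C=z+\val(\Lambda)$.
\end{thm}

Thus every finite cost is, up to an integer, the cost of a network with two wiretapped edges.

\begin{cor}\label{cor:undec}
There is a fixed network with two wiretapped edges for which no algorithm decides, given the edge prices and an integer $z$, whether the cost over arithmetic schemes satisfies $C<z$.
\end{cor}
\begin{IEEEproof}
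By~\cite[Section~9]{bag}, over every fixed field, the validity of homogeneous integer linear rank inequalities is undecidable for a sufficiently large fixed number $p$ of subspaces. For this $p$, Theorem~\ref{thm:two} uses only finitely many networks, apart from prices. Algorithms for all of them would combine to decide validity over $\R$.
\end{IEEEproof}

\begin{IEEEproof}[Sketch of the proof of Theorem~\ref{thm:two}]
Suppose a source has secure routes that can contribute only vectors in subspaces $U_i$ to the output. Whatever remains must cross a silent edge, so it must be cancelled on diagonal inputs by a reference signal from elsewhere. If the reference vanishes on a subspace $K$, this forces $K\subseteq\sum_iU_i$. Minimizing dimensions under such inclusions expresses every rank form.

This seems to need one wiretapped edge for each inclusion. Instead, we make an already silent signal of width $\ell$ pass through all of these edges, and then through one final wiretapped edge. If their total width is $\ell$, the final node applies an injective map, so each of them must be silent. To fit them into total width $\ell$, we give the sources shared secure routes for all but a small fraction of their coordinates.
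\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
A \emph{cover problem} has subspace variables $K_j$ and $U_i$ in $\R^n$, positive integer weights $a_j$ and $b_i$, and clauses
\begin{equation}\label{eq:clause}
K_{j(t)}\subseteq\sum_{i\in\mathcal I_t}U_i\qquad(t=1,\dots,m),
\end{equation}
in which every variable occurs. The objective is $\sum_ja_j\codim K_j+\sum_ib_i\dim U_i$. Its value $\gamma$ is the infimum of the objective divided by $n$, over all $n\ge1$ and all solutions. Taking every subspace to be zero shows that $0\le\gamma\le\kappa:=\sum_ja_j$.

\begin{claim}\label{cl:cover}
From $\Lambda$ one can compute a cover problem and an integer $z_0$ with $\gamma=z_0+\val(\Lambda)$. Its clauses depend only on $p$ and the signs of the $\beta_A$.
\end{claim}
Let $N_0:=1+\sum_A|\beta_A|$, and introduce the following.
\begin{itemize}
\item For each $i\le p$: variables $K_i,U_i$ of weight $N_0$, and the clause $K_i\subseteq U_i$.
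\item For each $\beta_A>0$: a variable $U^A$ of weight $\beta_A$, and the clauses $K_i\subseteq U^A$ for $i\in A$.
\item For each $\beta_A<0$: a variable $K^A$ of weight $|\beta_A|$, and the clause $K^A\subseteq\sum_{i\in A}U_i$.
\end{itemize}
Put $z_0:=pN_0+\sum_{\beta_A<0}|\beta_A|$. Given $W_1,\dots,W_p$, set $K_i=U_i=W_i$, and set $U^A$ or $K^A$ equal to $W_A$. The objective is then $z_0n+\Lambda(W)$.

Conversely, given a solution, put $W_i:=K_i$ and $\delta:=\sum_{i\le p}(\dim U_i-\dim K_i)\ge0$. Then $\dim U^A\ge\dim W_A$ and $\dim K^A\le\dim W_A+\delta$. So the objective is at least $z_0n+\Lambda(W)+(N_0-\sum_A|\beta_A|)\delta$, which proves the claim.

\medskip
Fix this cover problem and let $N:=m^2(\kappa+1)$. The network has sources $g$, $h$, $s_1,\dots,s_m$ and $s'_0,\dots,s'_m$. Its edges are listed below, and have price $1$ unless stated otherwise.
\begin{enumerate}
\item[(a)] The edges $(g,x)$, $(h,v)$, $(x,v)$, $(x,d)$, and the two wiretapped edges $(v,v')$, $(u,d)$.
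\item[(b)] For $0\le t\le m$: an edge $(v',u_t)$, and an edge $(u_t,u)$ of price $N$.
\item[(c)] For $0\le t\le m$: edges $(s'_t,q'_{t'})$ for all $t'\in\{0,\dots,m\}\setminus\{t\}$, and an edge $(q'_t,x)$ of price $N$.
\item[(d)] For $1\le t\le m$: edges $(s_t,u_t)$ and $(p_{j(t)},u_t)$, and edges of price $2$ from $s_t$ to each $q_i$ with $i\in\mathcal I_t$ and to each of $q'_2,\dots,q'_m$.
\item[(e)] For each variable $K_j$, an edge $(x,p_j)$ of price $ma_j$. For each variable $U_i$, an edge $(q_i,x)$ of price $mb_i$.
\end{enumerate}
This graph is acyclic, its sources are exactly those named, and $d$ is its only sink. We show that
\[
C=z_1+\gamma,\qquad z_1:=6+(1+N)+\Big(m+1+\frac{N(m+1)}m\Big)+2m .
\]
The four terms of the integer $z_1$ correspond to (a)--(d). With Claim~\ref{cl:cover}, this proves the theorem.

\begin{claim}\label{cl:upper}
$C\le z_1+\gamma$.
\end{claim}
Take a solution of the cover problem in $\R^n$, and let $\ell=mn$. In $\R^\ell=(\R^n)^m$, let $G_1,\dots,G_m$ be the coordinate blocks and $G_0:=\{(y,\dots,y)\}$. Any $m$ of these $m+1$ spaces have direct sum $\R^\ell$. Place the solution inside $G_1$, and put $G:=G_2+\dots+G_m$.

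For $1\le t\le m$, the space $H_t:=G+\sum_{i\in\mathcal I_t}U_i$ has codimension at most $n$. Choose complements $Z_t$ of the $H_t$ whose sum is direct. A generic choice works, because their dimensions add up to at most $\ell$. Choose $Z_0$ with $\R^\ell=Z_0\oplus\dots\oplus Z_m$, and let $\pi_0,\dots,\pi_m$ be the projections of this decomposition. Let $M_t$ be the projection onto $Z_t$ along $H_t$. By~\eqref{eq:clause}, $M_t$ vanishes on $K_{j(t)}+G$.

The scheme is as follows. A vector confined to a fixed subspace is always sent in a basis of that subspace.
\begin{itemize}
\item Source $s'_t$ splits its vector along the spaces $G_{t'}$, $t'\ne t$, and sends each component to the corresponding $q'_{t'}$.
\item Source $s_t$ sends $M_tX_{s_t}$ to $u_t$. Write $H_t$ as the direct sum of $G_2,\dots,G_m$ and of subspaces of the $U_i$, $i\in\mathcal I_t$. The source sends the components of $(I-M_t)X_{s_t}$ to the corresponding nodes $q'_{t'}$ and $q_i$.
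\item Each $q_i$ and each $q'_t$ sends the sum of its inputs to $x$. This sum lies in $U_i$ or $G_t$, respectively. Sources $g$ and $h$ send their whole vectors.
\item Node $x$ sends $X_g$ to $v$, and the class of $X_g$ modulo $K_j+G$ to $p_j$. Node $p_{j(t)}$ sends $M_tX_g$ to $u_t$.
\item Node $v$ sends $X_h-X_g$ to $v'$, which sends $\pi_t(X_h-X_g)$ to $u_t$.
\item Node $u_t$ sends $\pi_t(X_h-X_g)+M_t(X_{s_t}-X_g)\in Z_t$ to $u$, with the second term omitted for $t=0$. Node $u$ sends the sum of its inputs to $d$.
\item Node $x$ sends to $d$ the sum of its inputs plus $(I+\sum_tM_t)X_g$.
\end{itemize}
The two inputs of $d$ add up to the sum of all sources, and both wiretapped edges are silent. The edges in (d) cost $2\dim Z_t+2(\ell-\dim Z_t)=2\ell$ for each $t$, and (a)--(d) together cost $z_1\ell$. The edges in (e) cost $m$ times the cover objective. Dividing by $\ell=mn$ proves the claim.

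\begin{claim}\label{cl:lower}
Every scheme of length $\ell$ costs at least $(z_1+\gamma)\ell$.
\end{claim}
Given a scheme, define
\[
K_j:=\ker F_{(x,p_j)},\qquad U_i:=\im B_{(q_i,x)},\qquad G_t:=\im B_{(q'_t,x)}.
\]
These three edges have widths at least $\codim K_j$, $\dim U_i$ and $\dim G_t$. We bound the five groups of edges in turn.

\textbf{Group (a).} Each of $(g,x)$, $(h,v)$, $(v,v')$ and $(u,d)$ separates a source from $d$, so it has width at least $\ell$. On the diagonal input $\theta$ the output is $|S|\theta$ and $(u,d)$ carries zero, so $F_{(x,d)}$ is injective. The signal on $(v,v')$ is the sum of an injective function of $X_h$ and a function of the signal on $(x,v)$. Since $(v,v')$ is silent, $F_{(x,v)}$ is injective too. The group costs at least $6\ell$.

\textbf{Group (b).} The edges $(v',u_t)$ together separate $h$ from $d$, and so do the edges $(u_t,u)$. Write $\sum_tw_{(u_t,u)}=\ell+\varepsilon$, where $\varepsilon\ge0$. The group costs at least $(1+N)\ell+N\varepsilon$.

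The linear map applied at $u$ has rank at least $\ell$, since $X_h$ passes through it. Its kernel therefore has dimension at most $\varepsilon$. On a diagonal input, the tuple of inputs of $u$ lies in this kernel. Hence
\[
\Theta:=\bigcap_{t=0}^m\ker F_{(u_t,u)}\quad\text{satisfies}\quad\codim\Theta\le\varepsilon .
\]

\textbf{Group (c).} By~\eqref{eq:source}, the edges leaving $s'_t$ have total width at least $\ell$, and $\sum_{t'\ne t}\dim G_{t'}\ge\ell$. Averaging over $t$ shows that $\sum_t\dim G_t=(m+1)\ell/m+\eta$ with $\eta\ge0$. The group costs at least $(m+1+N(m+1)/m)\ell+N\eta$.

The same inequalities give $\dim G_t\le\ell/m+\eta$ for each $t$. With $G:=G_2+\dots+G_m$, we obtain
\begin{equation}\label{eq:quot}
n:=\dim(\R^\ell/G)\ge\ell/m-(m-1)\eta .
\end{equation}

\textbf{Group (d).} Let $M_t:=B_{(s_t,u_t)}F_{(s_t,u_t)}$. Consider a diagonal input $\theta\in\Theta\cap\ker F_{(p_{j(t)},u_t)}$. Node $u_t$ receives zero from $v'$ and from $p_{j(t)}$, and it sends zero. So the signal from $s_t$ contributes zero to the only edge leaving $u_t$. Therefore
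\begin{equation}\label{eq:kill}
M_t\text{ vanishes on }\Theta\cap\ker F_{(p_{j(t)},u_t)}\supseteq\Theta\cap K_{j(t)} .
\end{equation}
It follows that $(p_{j(t)},u_t)$ has width at least $\rk M_t-\varepsilon$. The edge $(s_t,u_t)$ has width at least $\rk M_t$. By~\eqref{eq:source}, the other edges leaving $s_t$ have total width at least $\ell-\rk M_t$, and their price is $2$. The group costs at least $m(2\ell-\varepsilon)$.

\textbf{Group (e).} Apply~\eqref{eq:source} for the source $s_t$ to a vector in $\Theta\cap K_{j(t)}$. By~\eqref{eq:kill}, we get
\[
\Theta\cap K_{j(t)}\subseteq G+\sum_{i\in\mathcal I_t}U_i .
\]
So the images of the spaces $\Theta\cap K_j$ and $U_i$ in $\R^\ell/G$ solve the cover problem. The former have codimension at most $\codim K_j+\varepsilon$, and the latter have dimension at most $\dim U_i$. Hence
\[
\sum_ja_j\codim K_j+\sum_ib_i\dim U_i\ge\gamma n-\kappa\varepsilon .
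\]
By~\eqref{eq:quot} and $0\le\gamma\le\kappa$, the group costs at least $\gamma\ell-m^2\kappa\eta-m\kappa\varepsilon$.

Adding the five bounds gives
\[
(z_1+\gamma)\ell+(N-m-m\kappa)\varepsilon+(N-m^2\kappa)\eta .
\]
The last two terms are nonnegative by the choice of $N$. This proves Claim~\ref{cl:lower} and the theorem.
\end{IEEEproof}

We do not know whether comparing $C$ with an integer is decidable for general networks with one wiretapped edge.

\appendix[Proof of Theorem~\ref{thm:back}]

Replace prices by paths, and let $S=\{1,\dots,\sigma\}$. By Lemma~\ref{lem:linear}, adding a source with a single secure edge to $d$ raises $C$ by exactly $1$. We may therefore assume $\sigma\ge3$. Setting all coordinates but one to zero in a linear scheme gives a scheme of length $1$. Each edge then carries at most $\sigma$ independent linear forms, so $C_1\le\sigma|E|$. All constants in $O(\cdot)$ below are computable from the network.

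A \emph{term} is built from subspace variables in $\R^n$ using $+$ and $\cap$. A \emph{formula} is an integer combination of $n$ and dimensions of terms. We use the metric $\rho(U,U')=\dim(U+U')-\dim(U\cap U')$. Dimension, sum and intersection are $1$-Lipschitz in each argument, so every formula is Lipschitz with a computable constant independent of $n$. We construct a formula $\Phi$ with $\inf\Phi/n=C$, and then remove its intersections.

\textbf{Step 1: the sources.} A \emph{frame} is a list $L_0,\dots,L_\sigma$ such that, under some identification $\R^n\cong(\R^\ell)^\sigma$, the spaces $L_1,\dots,L_\sigma$ are the coordinate blocks and $L_0=\{(y,\dots,y)\}$. Define
\[
\delta_1:=\sum_{i=0}^\sigma\Big[\Big(n-\dim\sum_{j\ne i}L_j\Big)+\Big(\sum_{j\ne i}\dim L_j-\dim\sum_{j\ne i}L_j\Big)\Big].
\]
Each expression in parentheses is nonnegative, and $\delta_1=0$ for a frame. We claim that if $n=\sigma\ell$, then every list is within distance $O(\delta_1)$ of a frame.

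Indeed, $|\sum_{j\ne i}\dim L_j-n|\le\delta_1$ for all $i$, so $\dim L_i=\ell+O(\delta_1)$. Select a basis of $L_1+\dots+L_\sigma$ from bases of the summands, extend it to $\R^n$, and reassign $O(\delta_1)$ basis vectors. This turns $L_1,\dots,L_\sigma$ into a direct decomposition with all dimensions $\ell$.

The projection of $L_0$ to $L_s$ now has kernel $L_0\cap\sum_{j\ne0,s}L_j$, of dimension $O(\delta_1)$. Let $L'_0$ be a complement in $L_0$ of the sum of these kernels. A basis of $L'_0$ projects to an independent list in each $L_s$, which we extend to a basis of $L_s$. These bases identify each $L_s$ with $\R^\ell$. The resulting space $\{(y,\dots,y)\}$ contains $L'_0$ with codimension $O(\delta_1)$, which proves the claim.

\textbf{Step 2: the scheme.} In a frame, identify $(y_1,\dots,y_\sigma)$ with the linear form $\sum_sy_s^{\mathsf T}X_s$. Then $L_s$ consists of the forms known to source $s$, and $L_0$ of the linear forms in the sum. The forms that vanish on diagonal inputs make up $D:=\{\sum_sy_s=0\}$.

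The space $D$ is given by a term. For distinct $s,t\in S$, the term
\[
D_{st}:=(L_s+L_t)\cap\Big(L_0+\sum_{j\ne0,s,t}L_j\Big)
\]
consists of the vectors with equal blocks $s$ and $t$ and all other blocks zero. For a third index $j\in S$, the term $(D_{sj}+D_{tj})\cap(L_s+L_t)$ consists of those with opposite blocks $s$ and $t$ and all other blocks zero. These latter spaces sum to $D$.

Introduce a subspace variable $T_e$ for each edge. Let $J_v:=L_v$ if $v$ is a source, and otherwise let $J_v$ be the sum of the $T_e$ over the edges entering $v$. By Lemma~\ref{lem:linear}, $C_\ell$ is the minimum of $\sum_e\dim T_e$ subject to
\[
T_e\subseteq J_{\mathrm{tail}(e)}\ \ (e\in E),\qquad T_e\subseteq D\ \ (e\in\tilde E),\qquad L_0\subseteq J_d .
\]
Let $\delta_2$ be the sum of $\dim(U+U')-\dim U'$ over all of these required inclusions $U\subseteq U'$.

Take a frame and arbitrary $T_e$. In topological order, intersect each $T_e$ with the current $J_{\mathrm{tail}(e)}$, and also with $D$ if $e\in\tilde E$. By induction, each $T_e$ loses $O(\delta_2)$ dimensions. The first two families of inclusions now hold, and $L_0\cap J_d$ has codimension $O(\delta_2)$ in $L_0$. For each vector $(y,\dots,y)$ in a basis of a complement, add an optimal scheme of length $1$ run on the scalars $y^{\mathsf T}X_s$. All inclusions then hold, at an extra cost of $O(\delta_2)$. So the original spaces satisfy $\sum_e\dim T_e\ge C_\ell-N_2\delta_2$ for a computable integer $N_2$.

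Put
\[
\Phi:=\sigma\Big(\sum_e\dim T_e+N_2\delta_2\Big)+N_1\delta_1 .
\]
On a frame, $\Phi\ge\sigma C_\ell\ge Cn$. By Step 1 and the Lipschitz property, a large enough computable integer $N_1$ gives $\Phi\ge Cn$ whenever $\sigma$ divides $n$. Taking the direct sum of $\sigma$ copies of an arrangement extends this to all $n$. An optimal scheme of length $\ell$ gives $\Phi/n=C_\ell/\ell$. Hence $\inf\Phi/n=C$.

\textbf{Step 3: removing intersections.} Take an innermost intersection $U\cap U'$ in $\Phi$, so that $U$ and $U'$ are sums of variables. Replace it by a new variable $W$, and define
\begin{align*}
\xi&:=\dim(W+U)-\dim U+\dim(W+U')-\dim U',\\
\delta_3&:=\dim U+\dim U'-\dim(U+U')-\dim W+2\xi .
\end{align*}
The space $W\cap U\cap U'$ has codimension at most $\xi$ in $W$, so $\delta_3\ge\rho(W,U\cap U')$. Also $\delta_3=0$ when $W=U\cap U'$. Adding $N_3\delta_3$, with the integer $N_3$ at least the Lipschitz constant of the new formula in $W$, therefore gives a formula with the same infimum as before. Since $\delta_3$ contains no intersection, finitely many repetitions give a formula $zn+\Lambda$ with $\Lambda$ a rank form. Hence $C=z+\val(\Lambda)$. \hfill$\blacksquare$

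\end{document}
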